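# The Price of Composition in Certified Backdoor Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor certificate can be built by composing the privacy guarantee of a training mechanism with that of an inference mechanism. Recent work makes this accounting tight for given mechanisms, but does not say how much better mechanisms could achieve. We answer this exactly in the high-dimensional Gaussian model of robust generalization. With $n$ training records, $R$ poisoned records and triggers of $\ell_2$ norm $\rho$, composition can reach vanishing certified error when $(1-\rho^2/n)^R>1/2$, and cannot when $(1-\rho^2/n)^R<1/2$. The impossibility holds for all mechanisms, base classifiers and vote margins, even with exponentially many Monte Carlo samples. Poisson bagging with Gaussian smoothing attains the threshold. The learning problem itself allows far more. At $\rho=\sqrt n/2$, the best composed certificate tolerates exactly **two** poisoned records, whereas a deterministic polynomial-time certificate tolerates **$n/10$**.

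## 1 Introduction

A backdoor adversary corrupts the training set and then adds a trigger to the test input. Randomized training [5, 6] gives certificates against the first step, and randomized inference [4] gives certificates against the second. Saxena, Schuchardt, Scholten and Günnemann [1] combine the two through privacy profiles. They describe each mechanism by a dominating pair, compose the pairs, and convert the result into a joint certificate. They apply this to DP-SGD and to Deep Partition Aggregation (DPA), each with Gaussian noise at inference time.

Their tightness guarantee concerns a fixed mechanism with a worst-case base classifier. Since any mechanism can be plugged in, one might hope that better ones will eventually certify all the robustness that a learning problem allows. We therefore ask:

> *What is the largest backdoor radius that composition can certify, over all mechanisms, and how does it compare with the radius that can be certified without composition?*

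We study the Gaussian model of Schmidt et al. [3]. There, a constant number of records gives high clean accuracy, and about $\rho^2$ records give robustness to triggers of norm $\rho$.

**Contributions.** We prove a sharp limit on all composed certificates (Theorem 4.1) and show that Poisson bagging attains it (Theorem 5.1). For $1\ll\rho^2\ll n$, the optimal poisoning radius is

$$R=(\ln 2+o(1))\,\frac{n}{\rho^2}.$$

No mechanism improves on the DPA construction of [1] by more than a factor $2\ln2\approx1.39$ in this range. We then give a direct certificate for $R=n/10$ and $\rho=\sqrt n/2$ simultaneously (Theorem 5.2). Composition thus loses a factor $\Omega(n)$, the largest possible order, although it can certify each of these radii on its own. Finally, we show that the dual certificate of [1] loses at most a factor two when the mechanism need not be a composition (Proposition 5.3).

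| Certificate at $\rho=\sqrt n/2$ | Poisoned records | Limiting certified accuracy |
|---|---|---|
| Bagging composed with Gaussian noise | $2$ | $1$ |
| Any composed certificate | $3$ | below $0.95$ |
| Any composed certificate | any $R\to\infty$ | at most $1/2$ |
| Direct certificate | $n/10$ | $1$ |

## 2 Related Work

**Certification Against Backdoor Attacks.** BagFlip [8] combines bagging with discrete noise. After [1], Rose and Oprea [2] used the $f$-divergence method of [9] to combine subsampling with feature, label and test noise. These works analyze prescribed mechanisms. We are not aware of an earlier bound over all pairs of mechanisms.

**Limits of Certification.** Known barriers for smoothing [10, 11] concern test-time noise and $\ell_p$ attacks with $p>2$. Our barrier arises for $\ell_2$ triggers, from their interaction with poisoning. Optimal learning under poisoning alone is studied in [12, 13]. The Lethal Dose Conjecture [14] predicts that a task needing $k$ records tolerates about $n/k$ poisoned ones. Our limit has this form with $k=\rho^2$, but it binds only composed certificates.

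**Robustness and Differential Privacy.** Robust models are empirically more exposed to membership inference [16]. Ghazi et al. [15] prove that learning halfspaces both privately and robustly needs more data than either goal alone. We need a different statement. The mechanisms behind a certificate may have large $\varepsilon$ and constant $\delta$, and only their majority vote has to be accurate.

**Techniques.** We borrow the posterior-shift attack from [3]. Our tracing lemma adapts fingerprinting and score attacks [17, 18, 19], together with the Gaussian Stein equation [20]. The benefit of diverse gradients for ensembles under evasion appears in [21]. Proposition 5.3 applies the standard conversion from robustness to privacy [22, 23].

## 3 Background and Preliminaries

**Gaussian Model.** Let $v=d^{-1/2}$ and draw $\theta\sim\mathcal N(0,vI_d)$. A record is $(yg,y)$, where $y$ is a uniform sign, $g=\theta+z$ and $z\sim\mathcal N(0,I_d)$. Given $\theta$, the $n$ records of the training set $X$ and the test record $(x,y)$ are independent. This is the model of [3], rescaled to unit noise. Datasets are multisets, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is a closed ball.

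Throughout, $n\to\infty$ and $d\ge n^3$. Let $G$ be the matrix with rows $g_1,\dots,g_N$, where $N\le2n$. Standard Gaussian concentration gives

$$|\theta|^2=(1+o_P(1))\sqrt d,\qquad \|G\|_{\rm op}\le\sqrt N|\theta|+\sqrt d+\sqrt N+O_P(1)=(1+o_P(1))\sqrt d. \tag{1}$$

**Backdoor Threat Model.** We write $X\approx_RX'$ if the datasets differ by at most $R$ insertions and deletions. A procedure is $(R,\rho)$-robust at $(X,x)$ if its prediction is the same for all $X'\approx_RX$ and $x'\in B(x,\rho)$. *Certified accuracy* is the probability, over $\theta$, $X$ and $(x,y)$, that the true label is certified. A constant classifier achieves $1/2$.

**Smoothed Classifiers.** A training mechanism draws a model $\omega\sim\mathcal M_T(X)$ in a standard Borel space. An inference mechanism draws a sample from $\mathcal M_I(\omega,x)$. A base classifier sees $\omega$ and this sample, and votes $\pm1$. Let $h_\omega(x)\in[-1,1]$ be the expected vote of model $\omega$, and let $F(X,x)=\mathbb E_\omega h_\omega(x)$. Label $y$ receives the vote share $(1+yF(X,x))/2$.

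**Dominating Pairs and the Dual Certificate.** Let $D^{\rm HS}_c(P\|Q)=\int(dP-c\,dQ)_+$. One pair of distributions dominates another if its divergence is at least as large for every $c>0$. Suppose the threat relation is split into pieces with privacy profiles $\delta_i$. Let $p_1$ bound the top vote share from below, and let $p_2$ bound the runner-up from above. Theorem 4.1 of [1] certifies the prediction if, for every $i$,

$$\sup_\varepsilon e^{-\varepsilon}\big(p_1-\delta_i(\varepsilon)\big)+\sup_\varepsilon e^{-\varepsilon}\big(1-p_2-\delta_i(\varepsilon)\big)>1. \tag{2}$$

**Sampling Budget.** Even $m\ge2$ unanimous votes give a Clopper–Pearson bound of only $\alpha^{1/m}\le1-1/m$ at error level $\alpha\le1/4$. We say that a certificate has *budget $m$* if $p_1$ and $1-p_2$ are at most $1-1/m$. Below this cap, we allow vote shares to be known exactly.

## 4 The Limit of Composed Certificates

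**Basic Setup.** Let $(P_I,Q_I)$ dominate $(\mathcal M_I(\omega,x),\mathcal M_I(\omega,x'))$ for all $\omega$ and all $|x-x'|\le\rho$. Define

$$\delta_{X,X'}(\varepsilon)=D^{\rm HS}_{e^\varepsilon}\big(\mathcal M_T(X)\otimes P_I\,\big\|\,\mathcal M_T(X')\otimes Q_I\big),\qquad \pi=\min\Big\{\frac{1+yF(X,x)}2,\;1-\frac1m\Big\}.$$

Label $y$ has a *composed $(R,\rho)$-certificate with budget $m$* at $(X,x)$ if

$$\sup_\varepsilon e^{-\varepsilon}\big(\pi-\delta_{X,X'}(\varepsilon)\big)>\tfrac12\qquad\text{for every }X'\approx_RX. \tag{3}$$

This definition grants the certifier the exact training distributions for each pair of datasets. Suppose (2) holds with budget $m$, for some decomposition of the training relation and dominating pairs composed with $(P_I,Q_I)$. One of its two terms exceeds $1/2$, so (3) holds. The definition therefore covers the DP-SGD and DPA pipelines of [1, Section 5], and any improvement in their training-time accounting. With Gaussian test noise, it is the exact black-box certificate of the joint mechanism, up to the cap on $\pi$.

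We consider sequences of parameters with

$$\rho\to\infty,\qquad\rho^2\le n/2,\qquad1\le R\le n,\qquad(1-\rho^2/n)^R\to b\in[0,1]. \tag{4}$$

**Theorem 4.1.** *Assume (4) and $2\le m\le\exp(d/n^2)$. For any training mechanisms, inference mechanisms and base classifiers, composed $(R,\rho)$-certificates with budget $m$ satisfy*

$$\limsup_{n\to\infty}\ \text{certified accuracy}\ \le\ \frac12+\max\Big\{b,\ \frac12b^{1/7}\Big\}.$$

*In particular, certified accuracy is bounded away from one if $b<1/2$, and is at most $1/2+o(1)$ if $R\rho^2/n\to\infty$.*

The permitted budget is at least $e^n$. The theorem also holds for $R$ replacements in place of insertions and deletions. The proof is in Appendix A.

**Why does composition lose?** The pair $(P_I,Q_I)$ covers every model and every trigger. A composed certificate therefore remains valid if the adversary chooses a separate trigger for each sampled model. To withstand its own trigger, a model must reveal about $\rho^2$ training records. After $R$ fresh records are inserted, such a model avoids revealing all of them with probability about $b$. When it does reveal one, the certificate must assume that it votes wrongly. This suggests the condition $b>1/2$.

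**Why must small margins be handled?** A majority can be correct even when almost every sampled model is useless, so a bound on the accuracy of a typical model is not enough. We compare every error term with the largest change $\lambda$ that a trigger can cause in one model's vote. The certificate itself incurs a cost proportional to $\lambda$, so $\lambda$ cancels and no margin assumption is needed.

## 5 Designing Procedures at and beyond the Limit

The proofs for this section are in Appendix B.

**Example 1: Poisson Bagging with Gaussian Noise.** *(a) Mechanism:* Keep each record independently with probability $\gamma$, as in [7], and output the sum $\omega$ of the retained vectors $g_i=y_ix_i$. Vote $\operatorname{sign}\langle\omega,x+\zeta\rangle$ with $\zeta\sim\mathcal N(0,\sigma^2I_d)$. *(b) Dominating pairs:* Training is dominated by two distributions that share an atom of mass $(1-\gamma)^R$ and are otherwise singular. Inference is dominated by $(\mathcal N(0,1),\mathcal N(\rho/\sigma,1))$.

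**Theorem 5.1.** *Assume (4) with $b>1/2$. For suitable $\gamma$ and $\sigma$, and a budget depending only on $b$, the certificate (2) for Example 1 has certified accuracy tending to one.*

For $\rho^2=o(n)$, Theorems 4.1 and 5.1 place the threshold at $R\rho^2/n=\ln2$. The same proof applies to DPA with a random hash into $k$ parts, where $\gamma=1/k$ and the shared mass is $1-R/k$. It then succeeds for $R\rho^2/n$ tending to any positive limit below $1/2$. This gives the factor $2\ln2$ stated in the introduction.

**Example 2: A Direct Certificate.** *(a) Procedure:* Let $\psi$ clip a real number to $[-1,1]$, and predict the sign of

$$s(X,x)=\sum_{(x_i,y_i)\in X}\psi\big(\langle y_ix_i,x\rangle/\sqrt d\big).$$

*(b) Certificate:* With $G$ formed from the $n$ records of $X$, certify the prediction if

$$|s(X,x)|>R+\rho\sqrt{n/d}\;\|G\|_{\rm op}. \tag{5}$$

Both sides can be computed in polynomial time.

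**Theorem 5.2.** *Condition (5) implies $(R,\rho)$-robustness on every dataset. In the Gaussian model, its certified accuracy at $(\lfloor n/10\rfloor,\sqrt n/2)$ tends to one. The same predictor is a smoothed classifier whose composed certificate at $(\lfloor n/10\rfloor,0)$, with budget $3$, has certified accuracy tending to one.*

Each summand of $s$ is typically flipped by a trigger of constant norm. However, the summands respond to nearly orthogonal directions, so one trigger has to divide its norm among them. Condition (5) uses this fact, and composition discards it.

**Example 3: An End-to-End Privacy Profile.** The next statement shows that the loss does not come from the dual condition (2).

**Proposition 5.3.** *For every deterministic binary procedure $\mathcal J$, there is a mechanism on pairs $(X,x)$ with the following property. Condition (2), with budget $7$, certifies the label $\mathcal J(X,x)$ at radius $(R,\rho)$ wherever $\mathcal J$ is $(2R,2\rho)$-robust.*

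Applied to Example 2, this certifies $(\lfloor n/20\rfloor,\sqrt n/4)$. At that trigger size, composed certificates stop at $R=10$. We do not claim that this mechanism is efficient.

## 6 Conclusion

In the Gaussian model, composition has a sharp limit that bagging already attains. Better training mechanisms can gain only a small constant over DPA. A certificate that uses the fact that all models face the same trigger can gain a factor of order $n$.

**Limitations.** The results are asymptotic and concern one model with $d\ge n^3$, an exponent we have not optimized. We do not measure the gap on image data. Theorem 4.1 makes no claim for budgets above $\exp(d/n^2)$, and we do not know the exact optimal accuracy for $0<b\le1/2$. Finally, the training relation may be decomposed arbitrarily, but the inference mechanism is described by one dominating pair, as in the pipelines of [1]. This loses nothing for isotropic Gaussian noise, but it excludes a direction-by-direction analysis of other mechanisms.

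## A Proof of the Limit on Composed Certificates

Section A.1 collects three lemmas, Section A.2 derives Theorem 4.1 from them, and Section A.3 proves them. Infima of Borel functions are universally measurable, and we integrate against completed measures where needed.

### A.1 Auxiliary Lemmas

Define

$$\lambda=\sup\{|h_\omega(x)-h_\omega(x')|:\ \omega\text{ arbitrary},\ |x-x'|\le\rho\}\in[0,2].$$

For a model $\omega$ and a vector $g$, define the clean and robust gaps

$$\Gamma_0=h_\omega(g)-h_\omega(-g),\qquad\Gamma_\rho=\inf_{B(g,\rho)}h_\omega-\sup_{B(-g,\rho)}h_\omega.$$

Both are at most $2$. The first lemma turns a certificate into a statement about individual models.

**Lemma A.1.** *Suppose that $+1$ at $(X,g)$ and $-1$ at $(X,-g)$ both have composed certificates with budget $m$. Let $X'\approx_RX$. Let $p$ and $q$ be densities of $\mathcal M_T(X)$ and $Q=\mathcal M_T(X')$ with respect to a common measure. Then $\lambda>0$, and there is a function $\Psi(\omega)$ with $\int\Psi\,dQ>0$ such that, wherever $q>0$,*

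$$\text{(a) }\Psi\le\Gamma_\rho,\qquad\text{(b) }\Psi\le2(\Gamma_0)_+-\lambda,\qquad\text{(c) }\Psi\le-2+2m\,p/q.$$

Next, let $Y$ consist of $N$ records from the Gaussian model. For $I\subseteq[N]$, let $p_I$ be the density of $\mathcal M_T(Y_I)$ with respect to $\sum_{I'}\mathcal M_T(Y_{I'})$, and put $q=p_{[N]}$. For $L\ge1$, define the *traced set*

$$J(Y,\omega)=\{i:\ q(\omega)>L\,p_I(\omega)\text{ for every }I\not\ni i\}.$$

For $K\subseteq[N]$, put $v_K=v/(1+v|K|)$ and $u_K=v_K\sum_{i\in K}g_i$. For fixed $K$, the posterior of $\theta$ given these records is $\mathcal N(u_K,v_KI_d)$. The second lemma says that a model knows almost nothing about a test point beyond what its traced records reveal.

**Lemma A.2.** *Draw $\omega\sim\mathcal M_T(Y)$ and a fresh $g=\theta+z$. Put $u=u_J$ and $e=g-u$. Every measurable family of $1$-Lipschitz functions $f_{\omega,u}:\mathbb R^d\to\mathbb R$ satisfies*

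$$\mathbb E\,|f_{\omega,u}(e)-f_{\omega,u}(-e)|\le2\Delta,\qquad\Delta=\sqrt2+vN\Big(1+\sqrt{2\ln(4^NL)}\Big).$$

The third lemma lets us apply this to votes that need not be continuous.

**Lemma A.3.** *For $0<r\le\rho$, there are $(\lambda/r)$-Lipschitz functions $h^-_\omega$ and $h^+_\omega$ such that, for all $x$,*

$$\inf_{B(x,r)}h_\omega\le h^-_\omega(x)\le h_\omega(x)\le h^+_\omega(x)\le\sup_{B(x,r)}h_\omega.$$

### A.2 Proof of Theorem 4.1

**Step 1: Insert fresh records.** Fix $0<\eta\le1/20$. Put $N=n+R$, $L=m/\eta$ and $r=\eta\rho$. Draw $Y$ and $g$ as above, and let $Q=\mathcal M_T(Y)$. Independently, draw a uniform $R$-subset $S$ of $[N]$. Then $X=Y_{[N]\setminus S}$ is a clean training set, and $Y\approx_RX$.

Let $\mathcal C$ be the event that both $+1$ at $(X,g)$ and $-1$ at $(X,-g)$ are certified. The test record has the law of $(yg,y)$ for an independent uniform sign $y$. Hence

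$$\text{certified accuracy}\le\tfrac12+\tfrac12\Pr(\mathcal C). \tag{6}$$

By Lemma A.1 we may assume $\lambda>0$. We work on the event $\|G\|_{\rm op}\le(1+\eta)\sqrt d$, which has probability $1-o(1)$ by (1). On this event, every model satisfies

$$|u|\le v\|G\|_{\rm op}\sqrt{|J|}\le(1+\eta)\sqrt{|J|}. \tag{7}$$

**Step 2: Define the error term.** Let

$$\mathcal E=|h^-_\omega(e)-h^-_\omega(-e)|+|h^-_\omega(-u+e)-h^-_\omega(-u-e)|+|h^+_\omega(u+e)-h^+_\omega(u-e)|.$$

Since $N\le2n$, $d\ge n^3$ and $\ln m\le d/n^2$, we have $\Delta\le8$ for large $n$. Lemmas A.2 and A.3 give

$$\mathbb E\int\mathcal E\,dQ\le\frac{48\lambda}{\eta\rho}. \tag{8}$$

**Step 3: Bound each model's contribution.** On $\mathcal C$, take $\Psi$ from Lemma A.1 with $X'=Y$. Call a model *hit* if $J\cap S\ne\emptyset$, and *missed* otherwise. A hit model has $q>Lp_{[N]\setminus S}$, so (c) gives $\Psi\le-2+2\eta$.

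Recall that $g=u+e$. We sort the models into three types.

*Type 1: $|J|\le\rho^2/5$.* By (7), $2|u|+r\le\rho$. Thus $B(-u+e,r)\subseteq B(g,\rho)$ and $B(u-e,r)\subseteq B(-g,\rho)$. Lemma A.3 yields

$$\Gamma_\rho\le h^-_\omega(-u+e)-h^+_\omega(u-e)\le h^-_\omega(-g)-h^+_\omega(g)+\mathcal E\le-\Gamma_0+\mathcal E.$$

Use (a) if $\Gamma_0\ge\lambda/3$, and (b) otherwise. In both cases, $\Psi\le\mathcal E-\lambda/3$.

*Type 2: $\rho^2/5<|J|\le(1-4\eta)\rho^2$.* By (7), $|u|+r\le\rho$. Thus $B(e,r)\subseteq B(g,\rho)$ and $-e\in B(-g,\rho)$. By (a), $\Psi\le h^-_\omega(e)-h^-_\omega(-e)\le\mathcal E$.

*Type 3: $|J|>(1-4\eta)\rho^2$.* By (a), $\Psi\le2$.

Let $\tau_k$ be the $Q$-mass of type $k$, which depends only on $Y$. Let $f_k$ be the fraction of that mass which is missed, with $f_k=0$ if $\tau_k=0$. Since $\int\Psi\,dQ>0$,

$$\int\mathcal E\,dQ>\frac\lambda3\tau_1+(2-2\eta)(1-f_2)\tau_2+\big[(2-2\eta)(1-f_3)-2f_3\big]\tau_3. \tag{9}$$

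**Step 4: Average over the inserted records.** A uniform $R$-subset misses a fixed set of size $j$ with probability at most $(1-j/N)^R$. Hence $\mathbb E[f_k\mid Y]\le b_k$ for $k=2,3$, where

$$b_2=\Big(1-\frac{\rho^2}{5N}\Big)^R,\qquad b_3=\Big(1-\frac{(1-4\eta)\rho^2}N\Big)^R.$$

There are two cases, and $Y$ alone determines which one applies.

- Suppose $\tau_3\ge\eta^2\lambda$. By Markov's inequality, $f_3\le1/2-\eta$ except with conditional probability at most $b_3/(1/2-\eta)$. The bracket in (9) is then at least $3\eta-2\eta^2\ge2\eta$. So the right side of (9) is at least $2\eta^3\lambda$.

- Suppose $\tau_3<\eta^2\lambda$. Then $f_2\le1-\eta$ except with conditional probability at most $b_2/(1-\eta)$. Using $\lambda\le2$ and $\tau_1+\tau_2\ge1-2\eta^2$, the right side of (9) is then at least $0.95\,\eta\lambda(1-2\eta^2)-2\eta^2\lambda\ge2\eta^3\lambda$.

By (8), the event $\int\mathcal E\,dQ>2\eta^3\lambda$ has probability at most $24/(\eta^4\rho)=o(1)$, whatever the value of $\lambda$. Therefore

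$$\Pr(\mathcal C)\le\max\Big\{\frac{b_3}{1/2-\eta},\ \frac{b_2}{1-\eta}\Big\}+o(1). \tag{10}$$

**Step 5: Take limits.** Put $a=\rho^2/n\le1/2$, so that $a\le-\ln(1-a)\le(2\ln2)a$. If $b=0$, then $Ra\to\infty$ and $b_2,b_3\to0$.

If $b>0$, then $Ra\le\ln(1/b)+o(1)$. Thus $R=o(n)$ and $N/n\to1$, which gives

$$\limsup b_2\le b^{1/(10\ln2)}\le b^{1/7}.$$

The inequality $1-(1-\epsilon)a\le(1-a)e^{2\epsilon a}$, with $\epsilon=1-(1-4\eta)n/N\to4\eta$, gives $\limsup b_3\le b^{1-8\eta}$. Substituting into (10) and (6), and letting $\eta\to0$, proves the theorem. ∎

**Replacements.** Take $Q=\mathcal M_T(Y_{[n]})$ and $q=p_{[n]}$, and draw $S$ from $[n]$. Then $J\subseteq[n]$, and $X=Y_{[N]\setminus S}$ differs from $Y_{[n]}$ by $R$ replacements. Lemma A.2, now with $\omega\sim Q$, and all five steps hold with the same proofs.

### A.3 Auxiliary Lemmas: Proofs

**Proof of Lemma A.1.** Put $D(\alpha,\beta)=\|\alpha P_I-\beta Q_I\|_1$ for $\alpha,\beta\ge0$. Any probability measures $P',Q'$ satisfy

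$$\|P'-cQ'\|_1=2D^{\rm HS}_c(P'\|Q')+c-1. \tag{11}$$

Domination therefore implies, for every model and all $|x-x'|\le\rho$,

$$D(\alpha,\beta)\ge\max\big\{|\alpha-\beta|,\ |\alpha h_\omega(x)-\beta h_\omega(x')|\big\}. \tag{12}$$

The sum of the two terms in the maximum is at least $\beta|h_\omega(x)-h_\omega(x')|$. Taking the supremum gives

$$2D(\alpha,\beta)\ge\beta\lambda. \tag{13}$$

By (11), condition (3) for $X'$ says that $\int D(p,cq)<2\pi-1$ for some $c>0$. Each of the two certificates supplies such a $c$. Choosing the one with the smaller integral gives

$$\int D(p,cq)<\min\{F(X,g),\ -F(X,-g),\ 1-2/m\}. \tag{14}$$

The left side is at least $|1-c|$, so $c>2/m$. Also $F(X,g)>0>F(X,-g)$, so $\lambda>0$.

Write $\alpha=p(\omega)$, $\beta=cq(\omega)$ and $D=D(\alpha,\beta)$. Where $q>0$, define

$$\Psi=(\alpha\Gamma_0-2D)/\beta.$$

By (14), $\int(\alpha\Gamma_0-2D)>0$. Where $q=0$, we have $D=\alpha$ and the integrand is nonpositive. Hence $\int\Psi\,dQ>0$.

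For (a), let $x'\in B(g,\rho)$ and $x''\in B(-g,\rho)$. Add the two instances $\alpha h_\omega(g)-\beta h_\omega(x')\le D$ and $\beta h_\omega(x'')-\alpha h_\omega(-g)\le D$ of (12). This gives $\Psi\le h_\omega(x')-h_\omega(x'')$.

For (b), if $\alpha\le2\beta$, then $\alpha\Gamma_0\le2\beta(\Gamma_0)_+$ and (13) applies. If $\alpha>2\beta$, then

$$\alpha\Gamma_0-2D\le2\beta(\Gamma_0)_++2(\alpha-2\beta)-2(\alpha-\beta)\le\beta\big(2(\Gamma_0)_+-\lambda\big).$$

For (c), use $\alpha\Gamma_0-2D\le2\alpha-2(\beta-\alpha)$ and $c>2/m$. ∎

**Proof of Lemma A.2.** Let $\xi$ denote an independent standard Gaussian vector. For any model $\omega$ and any $K\subseteq[N]$, define

$$\phi(x)=\tfrac12\big(f_{\omega,u_K}(x-u_K)-f_{\omega,u_K}(u_K-x)\big),\qquad A_{\omega,K}(\vartheta)=\mathbb E_\xi|\phi(\vartheta+\xi)|.$$

We must show that $\mathbb EA_{\omega,J}(\theta)\le\Delta$.

The function $\phi$ is $1$-Lipschitz and odd about $u_K$. By the Gaussian Poincaré inequality,

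$$\bar A_{\omega,K}:=\mathbb E_\xi A_{\omega,K}(u_K+\sqrt{v_K}\,\xi)\le\sqrt{1+v_K}\le\sqrt2.$$

Moreover, $A_{\omega,K}$ is smooth, with gradient of norm at most one and bounded Hessian. Put $\vartheta_t=u_K+t(\vartheta-u_K)+\sqrt{(1-t^2)v_K}\,\xi$ and

$$w_{\omega,K}(\vartheta)=\int_0^1\mathbb E_\xi(\nabla A_{\omega,K})(\vartheta_t)\,dt.$$

Then $|w_{\omega,K}|\le1$, and this vector field depends only on $\omega$ and $(g_i)_{i\in K}$. Differentiate $\mathbb E_\xi A_{\omega,K}(\vartheta_t)$ in $t$, integrate by parts in $\xi$, and integrate over $t\in[0,1]$. This gives the Stein equation

$$A_{\omega,K}(\vartheta)-\bar A_{\omega,K}=\langle\vartheta-u_K,w_{\omega,K}(\vartheta)\rangle-v_K\operatorname{div}w_{\omega,K}(\vartheta). \tag{15}$$

Condition on $(Y,\omega)$, which fixes $J$. The model is independent of $\theta$ given $Y$. So $\theta$ has a Gaussian posterior whose log-density has gradient

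$$-\frac\vartheta v+\sum_{i=1}^N(g_i-\vartheta)=-\frac{\vartheta-u_J}{v_J}+\sum_{i\notin J}(g_i-\vartheta).$$

Integrate (15) by parts against this posterior, and write $z_i=g_i-\theta$. Since $v_J\le v$,

$$\mathbb EA_{\omega,J}(\theta)\le\sqrt2+v\sum_{i=1}^N\mathbb E\big[\mathbf 1\{i\notin J\}\,\langle w_{\omega,J}(\theta),z_i\rangle_+\big]. \tag{16}$$

Fix $i$ and put $t=\sqrt{2\ln(4^NL)}$. On $\{i\notin J\}$, we have $q\le L\sum_{I\not\ni i}p_I$. Summing over the possible values $K$ of $J$ bounds the $i$-th expectation in (16) by

$$t+L\sum_{I\not\ni i}\ \sum_{K\not\ni i}\ \mathbb E_{\theta,Y}\,\mathbb E_{\omega\sim\mathcal M_T(Y_I)}\big(\langle w_{\omega,K}(\theta),z_i\rangle-t\big)_+.$$

In each term, $z_i$ is independent of $w_{\omega,K}(\theta)$. The inner product is thus conditionally a centered Gaussian of variance at most one, and the term is at most $e^{-t^2/2}$. There are fewer than $4^N$ terms, so the whole expression is at most $t+1$. Substituting into (16) finishes the proof. ∎

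**Proof of Lemma A.3.** Put $h^-_\omega(x)=\inf_{x'}\{h_\omega(x')+\lambda|x-x'|/r\}$. This function is $(\lambda/r)$-Lipschitz and at most $h_\omega$. From any $x'$, we can reach $B(x,r)$ in at most $|x-x'|/r$ steps of length $r$. Each step changes $h_\omega$ by at most $\lambda$. Hence $\inf_{B(x,r)}h_\omega\le h^-_\omega(x)$. Define $h^+_\omega=-(-h_\omega)^-$. ∎

## B Proofs for the Constructions

### B.1 Proof of Theorem 5.1

**Parameters.** Put $\gamma=(1+2\epsilon)^2\rho^2/n$. Since $b>1/2$, we can fix $\epsilon>0$ and $b_0>1/2$, depending only on $b$, such that $\gamma<1$ and $(1-\gamma)^R\ge b_0$ for large $n$. Let $\Phi$ be the standard normal distribution function, and fix $t>0$ with $\kappa:=b_0\Phi(t)-1/2>0$. For a constant $\mu>0$, set

$$\sigma=\rho/\mu,\qquad c=e^{-\mu^2/2-t\mu},\qquad m=\lceil2/(\kappa c)\rceil.$$

Because $\ln m=\mu^2/2+O(\mu)$, we can fix $\mu$ so large that $\Phi(-(1+\epsilon)\mu)\le1/(2m)$.

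**Accounting.** Conditional on sampling none of the differing records, $\mathcal M_T(X)$ and $\mathcal M_T(X')$ coincide. They therefore share a component of mass $b_0$, and this also holds under $R$ replacements. Both are images, under one kernel, of a pair that shares an atom of mass $b_0$ and is otherwise singular. That pair dominates training.

Let $\varphi_a$ be the density of $\mathcal N(a,1)$. We have $c\varphi_\mu\le\varphi_0$ on $(-\infty,\mu+t]$. The composed pair $(P,Q)$ thus satisfies

$$\|P-cQ\|_1=1+c-2b_0\int\min\{\varphi_0,c\varphi_\mu\}\le1-2\kappa c<1-2/m.$$

By (11), condition (2) holds with $p_1=1-p_2=1-1/m$.

**Accuracy.** The bag $B$ has size $k=(1+o_P(1))\gamma n\to\infty$. By (1), $|\omega|\le(1+o_P(1))\sqrt{kd}$. For $g=yx=\theta+z$,

$$\langle\omega,g\rangle=k|\theta|^2+k\langle\theta,z\rangle+\Big\langle\sum_{i\in B}z_i,\ g\Big\rangle=(1+o_P(1))\,k\sqrt d,$$

since the last two terms are $O_P(kd^{1/4})$ and $O_P(\sqrt{kd})$. Hence $\langle\omega,g\rangle/|\omega|\ge(1+\epsilon)\rho$ with probability tending to one. By Markov's inequality, the conditional probability of failure given $(X,x,y)$ is $o_P(1)$.

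The wrong label therefore has vote share at most $\Phi(-(1+\epsilon)\mu)+o_P(1)$. This is below $1/m$ with probability tending to one. ∎

### B.2 Proof of Theorem 5.2

**Soundness.** Each inserted or deleted record changes $s$ by at most one. Since $\psi$ is $1$-Lipschitz,

$$|s(X',x')-s(X,x)|\le R+\frac{\|G(x'-x)\|_1}{\sqrt d}\le R+\rho\sqrt{n/d}\,\|G\|_{\rm op}.$$

**Accuracy.** Given $(\theta,x,y)$, the variables $y\langle g_i,x\rangle/\sqrt d$ are independent Gaussians with mean $y\langle\theta,x\rangle/\sqrt d$ and variance $|x|^2/d$. Both parameters tend to one in probability. For a standard normal $\xi$,

$$\mathbb E\psi(1+\xi)\ge1-\mathbb E\xi_+=1-1/\sqrt{2\pi}>0.601.$$

By Hoeffding's inequality, $y\,s(X,x)\ge0.601n$ with probability tending to one. By (1), the right side of (5) is at most $(0.6+o_P(1))n$.

**Poisoning alone.** Sample each record with probability $\gamma=1/n$. If the bag consists of the single record $i$, vote with mean $\psi(\langle g_i,x\rangle/\sqrt d)$. Otherwise vote uniformly. Then $F(X,x)=\gamma(1-\gamma)^{|X|-1}s(X,x)$, which has the sign of $s$ on every dataset.

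With probability tending to one, $yF\ge0.601\exp(-1)>0.22$, so the vote share exceeds $0.61$. At $\rho=0$ the inference pair is trivial, and $\delta(0)\le\gamma R\le0.1$. Condition (2) holds at $\varepsilon=0$ with $p_1=1-p_2=0.61\le2/3$. ∎

### B.3 Proof of Proposition 5.3

Join $(X,x)$ and $(X',x')$ by an edge if $X\approx_RX'$ and $|x-x'|\le\rho$. Let $\ell(X,x)$ be the graph distance to the set $\{\mathcal J=-1\}$. The mechanism outputs $+1$ with probability $\min\{\ell,3\}/3$, and $-1$ otherwise.

Adjacent inputs have probabilities within $1/3$ of each other, so $\delta(0)\le1/3$. Where $\mathcal J$ is $(2R,2\rho)$-robust, either $\ell=0$ or $\ell\ge3$. In both cases the label $\mathcal J(X,x)$ has vote share one. Condition (2) then holds at $\varepsilon=0$ with $p_1=1-p_2=6/7$, because $2(6/7-1/3)>1$. ∎
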